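# JPTR: Jointly Private Trade Reduction for Crowd Sensing Double Auctions with Bounded Bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A double auction for mobile crowd sensing (MCS) should hide each bid from the other players, reward honest bidding, need no subsidy, and realize almost all gains from trade. We show that these goals are compatible when many players trade comparatively few task types. We assume a trusted platform, bounded values, bundles of at most $d$ tasks, and free disposal of surplus work. Both sides may have complementarities, and no prior is needed. Our scheme is $(\epsilon,\delta)$-jointly differentially private for allocations and payments, truthful in expectation, and ex post individually rational. With probability $1-\delta$ it is feasible, has no deficit, and loses at most $\tilde O(md(1/\epsilon+\Delta^3Q^4))$ of the first-best gains. Here $m$ is the number of task types, $\Delta\le m$ measures their overlap, and $Q$ bounds the number of values in a bid. The number of players $n$ enters only through logarithms. A variant is always feasible and deficit-free, is $\delta$-truthful, and runs in polynomial time on explicitly listed bundles. For bounded $d,\Delta,Q$ and small $\delta$, its loss is optimal up to logarithms. In contrast, individually rational, budget-balanced mechanisms that truthfully maximize regularized welfare must lose $\Omega(\sqrt n/\log n)$.**

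## I. Introduction

Mobile crowd sensing (MCS) markets connect requestors, who need sets of measurements, with workers, who collect measurements along their routes. A requestor may have no use for an incomplete set, and the tasks a worker can combine depend on a travel budget. Bids on both sides are commercially sensitive, and auction outcomes can expose them [2], [3].

Jin, Li, Guo and Yang [1] asked for an MCS double auction that is private, truthful, individually rational, budget-balanced and close to optimal. Their scheme, DPDA, draws a pair of uniform prices from the exponential mechanism [5]. Three gaps remain. First, the privacy proof covers the prices, although a player also sees his own allocation. Second, a lie may gain $\epsilon$ times the size of a bundle. Third, with $K$ tasks in the market, the revenue bound subtracts at least $6K/\epsilon$ from an optimum of at most $K$, so it is empty for $\epsilon\le6$.

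Joint differential privacy [4] addresses the first gap, since it protects a bid against everything that all other players observe together. The difficulty is to combine it with truthfulness and budget balance. The usual route to private truthful mechanisms is to maximize regularized welfare [6]. We prove that, without a subsidy, this route loses nearly $\sqrt n$ among $n$ players. The usual route to budget balance is McAfee's trade reduction [7], which announces the bids of marginal traders as prices and so is not private.

This paper develops jointly private trade reduction (JPTR). Prices follow a stationary random walk that clears the market on average. To make honesty optimal, each player must receive a rebate for his influence on prices. We recover the rebates through a random surcharge on bundles with volatile prices. For a fixed task structure, the surcharge changes the allocation lotteries of only polylogarithmically many players. Our contributions are as follows.

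- For markets with bounded values and bundles, JPTR is jointly private, truthful in expectation and ex post individually rational. With high probability it is feasible and budget-balanced, and its loss is polynomial in the task structure and polylogarithmic in $n$ (Theorem 1).
- In its revenue mode, JPTR earns an $\Omega(1/\log(dn))$ fraction of the first-best gains, less the same additive loss, where $d$ bounds the bundle size.
- Three lower bounds show that the loss for bounded local structure and the revenue fraction are nearly optimal, and that regularized welfare maximization cannot attain the result.

Section II reviews earlier work, and Section III gives the model and the main theorem. Section IV describes JPTR and Section V analyzes it. Section VI evaluates it against lower bounds. Section VII concludes.

## II. Related Work

Private single-side MCS auctions appear in [2], [3]. The double auctions of [1], [8] select prices privately and are approximately truthful. The closest work is that of Diana et al. [9], whose call auctions are jointly private. They treat one good and one unit per trader, are approximately truthful, and let the platform take on inventory.

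Hsu et al. [10], [11] obtain jointly private allocations by publishing private prices and letting each player respond to them. In [11] the responses are averaged along a noisy price trajectory, which we also do. Their incentive guarantee is approximate. Huang and Zhu [12] give an exactly truthful one-sided mechanism whose supply requirement grows as $\sqrt n$. These works do not treat the budget of a two-sided market. In prediction markets, Frongillo and Waggoner [13] use fees to pay for privacy noise.

Without privacy, some loss is already unavoidable [14]. Trade reduction [7] has been extended to single-valued traders [15], and Chu [16] pads the market with phantom demand, as our reserve does. For gross-substitute valuations and single-good sellers, MIDA [17] has relative loss about $1/\sqrt k$ with $k$ trades per good, with a constant exponential in the number of goods. MIDA is truthful for every outcome of its coins and keeps no surplus. In these two respects it is stronger than JPTR.

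We also borrow several tools.

- The price walk is the proximal sampler [18], and we use the privacy bound of [19] for its steps. Its analysis adapts the forward–backward martingale decomposition [20].
- Bernoulli factories [21] and sampled payment integrals [22] are established devices in mechanism design.
- Random-walk rounding comes from discrepancy theory [23]. Discrepancy under entry-level privacy is studied in [24].
- Screening by a sample and random dyadic markups follow [25], [26].
- Theorem 8 uses the potential recursion of [27].

To our knowledge, the surcharge construction and the combined guarantee are new.

## III. System Model and Problem Statement

There are $n$ players and $m$ *task types*, such as a kind of measurement in a given cell. Units of one type are interchangeable. A bundle is a vector $x\in\mathbb Z^m$ with $\|x\|_1\le d$. It is nonnegative for a requestor and nonpositive for a worker. The auction proceeds as follows.

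- Player $i$ has a public list $X_i$ containing $0$ and at least one other bundle. The list is publicly partitioned into at most $Q$ *classes*, one of which is $\{0\}$.
- Player $i$ reports a private valuation $v_i$ that is constant on each class, with $v_i(0)=0$. Values lie in $[0,1]$ for requestors and in $[-3d,0]$ for workers.
- The platform tells player $i$ only his bundle $\hat x_i$ and his charge $a_i$. A negative charge is a payment. His utility is his true value for $\hat x_i$ minus $a_i$.

Let $N_i$ be the set of types occurring in $X_i$, and let $I_j=\{i:j\in N_i\}$. The *overlap* is $\Delta=\max_j|\bigcup_{i\in I_j}N_i|\le m$. It is bounded when players operate locally.

To obtain the setting of [1], group tasks into types and divide money by $d$. A requestor's list consists of $0$ and his task set. A worker's list contains every set of acceptable tasks within his travel budget, and the classes group these sets by size. Thus $Q\le d+1$, however many routes there are.

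Singleton classes allow arbitrary valuations, with $Q\le(\Delta+1)^d$. They also let a worker hide which routes he can take, because JPTR never assigns a bundle of cost $3d$.

### A. Problem Formulation

An allocation is *feasible* if $\sum_i x_i\le0$. Every unit sold must be produced, and surplus work may be discarded. The *gains from trade* are $\sum_i v_i(x_i)$, the total utility of the players and the platform. Let $OPT$ be their maximum over feasible allocations. This also bounds the revenue $\sum_i a_i$ of any feasible, individually rational outcome.

For prices $p\in\Omega=[0,2]^m$, define
$$u_i(p)=\max_{x\in X_i}\{v_i(x)-p\cdot x\}\in[0,2d].$$
Let $x_i(p)$ be a maximizer, called the *demand*. Ties are always broken by a fixed rule. Every feasible allocation satisfies
$$\sum_i v_i(x_i)\le\sum_i\big(v_i(x_i)-p\cdot x_i\big)\le\sum_i u_i(p).\tag{1}$$

### B. Objectives and Assumptions

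As in [1], the platform is trusted and players maximize expected utility.

**Definition 1. *Joint Differential Privacy* [4].** A mechanism is $(\epsilon,\delta)$-jointly private if, for all profiles $v,v'$ differing only at $i$ and all events $E$,
$$\Pr\nolimits_v[(\hat x_{-i},a_{-i})\in E]\le e^\epsilon\Pr\nolimits_{v'}[(\hat x_{-i},a_{-i})\in E]+\delta.$$

**Definition 2. *Truthfulness*.** A mechanism is $\gamma$-truthful if, whatever the others report, no lie raises a player's expected utility by more than $\gamma$. It is truthful in expectation if $\gamma=0$.

**Definition 3. *Individual Rationality and Budget Balance*.** An outcome is individually rational if $v_i(\hat x_i)\ge a_i$ for all $i$. It is budget-balanced if $\sum_i a_i\ge0$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. There is a bound*
$$L=O\!\left(md\Big(\frac1\epsilon+\Delta^3Q^4\Big)\log^9\frac{nmdQ}{\delta}\right)$$
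*such that JPTR has the following properties in every market of the above form.*

1. *It is $(\epsilon,\delta)$-jointly private, truthful in expectation, and always individually rational.*
2. *For every profile, with probability at least $1-\delta$, its outcome is feasible and budget-balanced and has gains from trade at least $OPT-L$.*
3. *In revenue mode, the bound on gains is replaced by revenue at least $OPT/(4\lceil\log_2 8dn\rceil)-L$.*

*A guarded variant is always feasible and budget-balanced. It is $\delta$-truthful instead of exactly truthful and keeps the other guarantees. It runs in time polynomial in $n,m,d,\sum_i|X_i|$ and $\log(1/\delta)$ in the real-arithmetic model.*

Theorem 1 follows from Theorems 2–5.

## IV. JPTR Scheme Design

Fix large absolute constants $C_1,C_2,C_3,C_0$, in this order, and set
$$\ell=\Big\lceil C_0\ln\frac{nmdQ}\delta\Big\rceil,\qquad J=\lceil\log_28dn\rceil,\qquad T=(nd)^2,\qquad h=\frac1{\ell T},$$
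$$\frac1\beta=C_1d\ell^5\Big(\frac1\epsilon+\Delta Q^2\Big),\qquad b=\beta\ell,\qquad\kappa=\Big(\frac{C_1d\ell^3}\epsilon\Big)^2,$$
$$\eta=\frac1{40Q\Delta\ell},\qquad H=\frac\eta{2048\beta Q\ell^4},$$
$$R=C_2d\ell^8\Big(\frac1\epsilon+\Delta^3Q^4\Big),\qquad L_0=C_3mR,\qquad L_1=40JL_0,\qquad L=33L_1.$$
Then $H\ge2d$, $2bd\le\ln2$ and $J\le\ell$. If $R>n$, nobody trades, which suffices because $OPT\le n$. Assume $R\le n$ from now on.

### A. Screening

This step levies a tax to cover the small deficit of the later steps. Write $v_i^0$ for the reports and $u_i^0$ for the corresponding functions $u_i$.

Give each player an independent uniform label in $[0,1]$, and let $S_\theta$ be the set of players with label at most $\theta$. For $\theta=2^{-J},2^{1-J},\dots,1/8$ in turn, test whether
$$\min_{p\in\Omega}\sum_{i\in S_\theta}u_i^0(p)+\mathrm{Lap}(8dJ/\epsilon)\ge L_1.$$
If every test fails, nobody trades or pays. Otherwise stop at the first success and dismiss $S_\theta$ with no trade and no charge.

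The players in $S_{2\theta}\setminus S_\theta$ are *taxed*. In revenue mode, all remaining players are taxed. A taxed player has tax $\phi_i=2d\,2^{-k_i}$, with $k_i$ independent and uniform in $\{1,\dots,J\}$. The others have $\phi_i=0$.

The later steps involve only the remaining players, with valuations
$$v_i(x)=v_i^0(x)-\phi_i\mathbf 1[x\ne0].$$
From here through Section V, $v_i$, $u_i$ and $x_i(p)$ refer to these valuations.

### B. Price Sampling

Let $D(p)=\sum_iu_i(p)-R\sum_jp_j$. The second term acts as a reserve demand of $R$ units per type. Let $\mu$ be the law on $\Omega$ with density proportional to $e^{-\beta D}$.

A *walk* starts at $p_0\sim\mu$. For $t=1,\dots,T$ it draws $y_t\sim N(p_{t-1},hI)$, and then draws $p_t\in\Omega$ with density proportional to
$$\exp\big(-\beta D(p)-\|p-y_t\|_2^2/2h\big).\tag{2}$$
This is a Gibbs sampler. Hence every $p_t$ has law $\mu$, and given $p_t$ and all later variables, $y_t\sim N(p_t,hI)$.

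A *block* is a tuple $P=(p^1,\dots,p^\ell)$ of price vectors. The platform runs $2\ell$ independent walks, whose positions at time $t$ form two blocks $P_t,P'_t$. Independently, it draws from $\mu^\ell$ two more blocks $P_\circ,P'_\circ$ and two infinite sequences of blocks, called *pools*. All players share these samples.

Each player needs a slightly different price law. Algorithm 1 supplies it exactly, and it keeps the first block unless the second has greater weight.

**Algorithm 1** $\mathrm{Tilt}(P,P';w)$, for a weight function $w$ with values in $[1/2,1]$

1. For $k=1,2,\dots$: with probability $1/2$, leave the loop and *accept*. Otherwise, with probability $2w(k\text{-th pool block})-1$, leave the loop and *reject*.
2. Draw $\omega$ uniformly from $[0,1]$.
3. Return $P'$ if the loop accepted and $\omega<2(w(P')-w(P))$. Otherwise return $P$.

Each call uses fresh coins. Calls on $P_\circ,P'_\circ$ use the first pool, and all other calls use the second.

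### C. Winner Determination

**Trade reduction.** Put $\bar u_i(P)=\frac1\ell\sum_ku_i(p^k)$ and
$$P_\circ^i=\mathrm{Tilt}\big(P_\circ,P'_\circ;\,e^{b(\bar u_i-2d)}\big).$$
The *oscillation* of a function on a block is its maximum minus its minimum over the entries. For a class $c$ of player $i$, let $\xi_c(p)=\min_{x\in c}p\cdot x$. The *spread* $s_i(c)\in[0,2d]$ is the oscillation of $\xi_c$ on $P^i_\circ$.

Draw $\tau_i$ uniformly from $[0,H]$. Call a class *high* if its spread exceeds $\tau_i$, and *low* otherwise. The class $\{0\}$ is low. Let $g_i$ be the smallest high spread minus the largest low spread, or $0$ if no class is high. The *surcharge* is $f_i=\eta g_i/(4\ell)$. Define
$$\tilde u_i(P)=\max_{x^1,\dots,x^\ell\in X_i}\Big\{\frac1\ell\sum_k\big(v_i(x^k)-p^k\cdot x^k\big)-f_i\,\mathbf 1[\text{more than }\ell/2\text{ of the }x^k\text{ are high}]\Big\}.\tag{3}$$
The majority rule will ensure that almost no player can profitably change his surcharge. Since $0\le\tilde u_i\le\bar u_i\le2d$, the weights
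$$w_{i,\lambda}=\exp\big(b(\bar u_i-\lambda\tilde u_i-2d)\big),\qquad0\le\lambda\le1,$$
lie in $[1/2,1]$.

For $t=1,\dots,T$, solve (3) at both $\mathrm{Tilt}(P_t,P'_t;w_{i,1})$ and $\mathrm{Tilt}(P'_t,P_t;w_{i,1})$. Let $\pi_i$ be the empirical distribution of the $2T\ell$ bundles obtained. Replacing a bundle by $0$ never raises the surcharge. So each selected bundle satisfies $v_i(x^k)\ge p^k\cdot x^k$, and $|v_i|\le2d$ on the support of $\pi_i$.

**Rounding.** Independent draws from the $\pi_i$ could unbalance the market by $\sqrt n$. The platform therefore first performs $\ell^2$ rounds of the following update.

1. Draw independent uniform signs $\chi_i(x)$ for all $i$ and $x\in X_i$. Let $\bar\chi_i=E_{\pi_i}\chi_i$.
2. Form the matrix $W$ with columns $W_i=E_{\pi_i}[(\chi_i(x)-\bar\chi_i)\,(x,v_i(x))]\in\mathbb R^{m+1}$. They satisfy $\|W_i\|_2\le3d$.
3. Draw $\zeta\sim N(0,(I+W^\top W/\kappa)^{-1})$. Let $\alpha_i$ be $\zeta_i/(2\sqrt\ell)$ clipped to $[-1/2,1/2]$.
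4. Multiply $\pi_i(x)$ by $1+\alpha_i(\chi_i(x)-\bar\chi_i)$.

It then draws each $\hat x_i$ from the final $\pi_i$.

### D. Pricing

Draw $\lambda_i$ uniformly from $[0,1]$, and set
$$\hat U_i=\tilde u_i\big(\mathrm{Tilt}(P_1,P'_1;w_{i,\lambda_i})\big),\qquad a_i=v_i^0(\hat x_i)-\hat U_i.\tag{4}$$
A truthful player's realized utility is thus $\hat U_i$. Charges are not uniform, and a player whose lottery ends at the empty bundle may still be paid.

## V. Analysis

A quantity is *negligible* if it is at most $(nmdQ\ell)^{O(1)}e^{-\Omega(\ell)}$, with constants independent of $C_0$. We write *w.h.p.* when the failure probability is negligible. For large $C_0$, all negligible terms below total at most $\delta/(100nd)$. We use four known facts.

- **(F1)** Marginals and linear images of log-concave densities are log-concave. More generally, integrating out some variables of a log-concave function preserves log-concavity [28].
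- **(F2)** A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$. It deviates from its mean by more than $t\sigma$ with probability at most $e^{1-t}$ [29].
- **(F3)** Suppose $G,G'$ are $(1/h)$-strongly convex on a convex set and $G-G'$ is $M$-Lipschitz. Then the laws proportional to $e^{-G}$ and $e^{-G'}$ have order-$\alpha$ Rényi divergence at most $\alpha hM^2/2$ [19, Cor. 4.3].
- **(F4)** A sum $Y$ of independent $[0,M]$-valued variables lies in $[EY/2-Mt,\;2EY+Mt]$ except with probability at most $2e^{-t}$ (Chernoff).

**Lemma 1.** *If $P$, $P'$ and the pool blocks are independent with law $\mu^\ell$, then $\mathrm{Tilt}(P,P';w)$ has density $w/Ew$ with respect to $\mu^\ell$.*

*Proof:* Each iteration accepts with probability $1/2$ and rejects with probability $Ew-1/2$. So the loop accepts with probability $1/(2Ew)$, and $P'$ is returned with probability $(w(P')-w(P))_+/Ew$. The output density at $P$ is therefore
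$$1-\frac{E_{P'}(w(P')-w(P))_+}{Ew}+\frac{E_{P'}(w(P)-w(P'))_+}{Ew}=\frac{w(P)}{Ew}.\qquad\blacksquare$$

**Lemma 2.** *Given the initial lotteries, $\hat x_i$ has law $\pi_i$. W.h.p., each coordinate of $\sum_i(\hat x_i,v_i(\hat x_i))$ is within $O(d\ell^5/\epsilon)$ of its mean.*

*Proof:* Each update preserves total mass and nonnegativity. Given the signs, $\alpha_i$ is symmetric, so $\pi_i(x)$ is a martingale. This proves the first claim.

One round changes $\sum_iE_{\pi_i}(x,v_i(x))$ by $W\alpha$. The covariance of $\zeta$ is at most $I$, and that of $W\zeta$ is at most $\kappa I$. So w.h.p. no clipping occurs and $\|W\alpha\|_\infty\le\sqrt\kappa$. All rounds together contribute at most $\ell^2\sqrt\kappa$.

It remains to bound the error of the final draw. Given the signs, $\operatorname{Var}\zeta_i\ge(1+9d^2/\kappa)^{-1}\ge1/2$, so $E\alpha_i^2=\Omega(1/\ell)$. For $|a|,|a'|\le1$,
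$$\sqrt{(1+a)(1+a')}\le1+\frac{a+a'}2-\frac{(a-a')^2}{16}.$$
Distinct bundles receive different signs with probability $1/2$. Thus each round multiplies the expectation of $V_i=\sum_{x\ne x'}\sqrt{\pi_i(x)\pi_i(x')}$ by at most $1-\Omega(1/\ell)$. Initially $V_i\le2T\ell$, so its final expectation is negligible.

The final draw for player $i$ has expected error at most $6dV_i$. By Markov's inequality, these errors total at most $1$ w.h.p. ■

**Theorem 2.** *JPTR is $(\epsilon,\delta)$-jointly private.*

*Proof:* Make Tilt reject after $\ell$ iterations. On every profile this changes the output law negligibly, so it suffices to treat this version.

Publish all report-independent coins except the Laplace noise and the randomness used to sample prices and $\zeta$. Also publish the test results, the walks, the extra blocks, the truncated pools and the vectors $\zeta$. At every stage, a player's lottery and outcome are functions of this transcript and his own report. It is therefore enough to show that the transcript is differentially private.

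Each screening statistic has sensitivity $2d$, so the tests are $\epsilon/4$-private in total.

For the prices we use zero-concentrated privacy (zCDP) [30]. Its parameters add under composition, $\epsilon_0$-privacy implies $(\epsilon_0^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ell},e^{-\ell})$-privacy. Each of the at most $6\ell^2$ direct samples from $\mu$ is $4\beta d$-private. By (F3), each of the $2\ell T$ draws from (2) is $2\beta^2d^2h$-zCDP. The total is $\rho=O(\beta^2d^2\ell^2)$, which gives $(\epsilon/4,e^{-\ell})$-privacy.

In a rounding round with a fixed history, neighboring profiles give matrices $W,W'$ that differ only in column $i$. Let $e=W_i'-W_i$, so $\|e\|_2\le6d$. The log-likelihood ratio of $\zeta$ is
$$\frac{2\zeta_i\langle e,W\zeta\rangle+\zeta_i^2\|e\|_2^2}{2\kappa}+\frac12\ln\frac{\det(I+WW^\top/\kappa)}{\det(I+W'W'^\top/\kappa)}.$$
Deleting a column changes either determinant by a factor of at most $1+9d^2/\kappa$. W.h.p., $|\zeta_i|\le\sqrt\ell$ and $|\langle e,W\zeta\rangle|\le6d\sqrt{\kappa\ell}$. The ratio is then $O(d\ell/\sqrt\kappa)\le\epsilon/(4\ell^2)$. Composing the $\ell^2$ rounds with the earlier stages completes the proof. ■

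**Theorem 3.** *JPTR is truthful in expectation and always individually rational.*

*Proof:* Individual rationality follows from $\hat U_i\ge0$.

Fix the other reports and all screening randomness. Tests with $i\notin S_\theta$ do not read player $i$'s report. If none of them succeeds, he gets nothing whatever he reports. Otherwise he remains, and the set of remaining players and their taxes do not depend on his report. Consider this case.

Let $\nu\propto e^{-\beta(D-u_i)}$. This law is log-concave and does not depend on $v_i$. By Lemma 1, $P^i_\circ$ has law $\nu^\ell$. So the law of $(P^i_\circ,\tau_i)$ does not depend on $v_i$. This pair is also independent of the walks and the second pool. Condition on it, which fixes the surcharge rule in (3), and define
$$\Phi(v_i)=-\frac1b\ln\int e^{-b\tilde u_i(P;v_i)}\,d\nu^\ell(P).$$
The function $\tilde u_i$ is a maximum of functions that are affine in $(P,v_i)$ jointly. By (F1), $\Phi$ is convex.

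By Lemma 1, a call with weight $w_{i,\lambda}$ has output law $\nu_\lambda\propto e^{-\lambda b\tilde u_i}\nu^\ell$. The maximizer in (3) is unique for almost every $P$, so we may differentiate under the integral. The derivative of $\Phi$ in the value of class $c$ is the expected fraction of the optimal tuple that lies in $c$, under $\nu_1$. By Lemma 2, this equals $\Pr[\hat x_i\in c]$. Moreover,
$$E\hat U_i=\int_0^1E_{\nu_\lambda}\tilde u_i\,d\lambda=\Phi(v_i),$$
because the integrand is the derivative in $\lambda$ of $-b^{-1}\ln\int e^{-\lambda b\tilde u_i}d\nu^\ell$.

Suppose the true and reported valuations, after tax, are $v$ and $v'$. By (4), the expected utility is $\Phi(v')+\nabla\Phi(v')\cdot(v-v')$. By convexity this is at most $\Phi(v)$, with equality at $v'=v$. ■

We turn to market clearing. Let $z(p)=\sum_ix_i(p)$ be the excess demand, and let $\langle\cdot\rangle$ denote the average over $t=1,\dots,T$ along one walk.

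**Lemma 3.** *W.h.p., for every walk and every type $j$, we have $\langle z_j\rangle\le0$ and $\langle p_jz_j\rangle\ge-3R$. If the walk has $p_{t,j}\le1$ for some $t\ge1$, then $\langle z_j\rangle\le-R/4$.*

*Proof:* For a fixed 1-Lipschitz function $\psi:[0,2]\to[0,2]$, put
$$F_t=\psi'(p_{t,j})+\beta\psi(p_{t,j})(z_j(p_t)+R),\qquad M_t=\psi(p_{t,j})\frac{p_{t,j}-y_{t,j}}h.$$
Almost everywhere, $\partial_jD=-z_j-R$. Integrating by parts in (2) gives
$$E[F_t-M_t\mid y_t]=\psi(2)q_t(2)-\psi(0)q_t(0),\tag{5}$$
where $q_t$ is the density of $p_{t,j}$ given $y_t$.

Let $\tilde M_t$ be $M_t$ clipped to $\pm2\sqrt{\ell/h}$. Then $F_t$ equals the right side of (5) plus the three terms
$$F_t-\tilde M_t-E[F_t-\tilde M_t\mid y_t],\qquad\tilde M_t,\qquad E[M_t-\tilde M_t\mid y_t].$$
The first is a martingale difference forward in time. The second is a martingale difference backward in time, since $y_t-p_t$ is symmetric given $p_t$ and all later variables. Both are bounded by $O(nd+\ell\sqrt T)=O(\ell\sqrt T)$. By Azuma's inequality, their averages are $O(\ell^2)$ in absolute value w.h.p. The third term has negligible expected absolute value by the Gaussian tail bound. Hence, w.h.p., $\langle F\rangle$ is within $O(\ell^2)$ of the average of (5).

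Take $\psi(s)=s$. Then (5) is nonnegative, so $\langle p_jz_j\rangle\ge-2R-O(\ell^2/\beta)\ge-3R$.

Now take $\psi(s)=\min\{1,2-s\}$. Then (5) is nonpositive, so
$$\langle\psi(p_j)(z_j+R)\rangle\le O(\ell^2/\beta)\le R/4.\tag{6}$$
When $p_j>1$, no requestor demands type $j$, so $z_j\le0$. Thus $z_j\le\psi(p_j)z_j$ everywhere, and $\langle z_j\rangle\le0$ if the walk stays above $1$.

Finally,
$$p_t-p_0=\sum_{k\le t}(y_k-p_{k-1})-\sum_{k\le t}(y_k-p_k).$$
Each sum has law $N(0,thI)$, and $th\le1/\ell$. So w.h.p. $|p_{t,j}-p_{0,j}|\le1/4$ for all $t$. If the walk ever has $p_{t,j}\le1$, then $\psi\ge1/2$ throughout, and (6) gives $\langle z_j\rangle\le-R/4$. ■

The next two lemmas prepare the analysis of trade reduction.

**Lemma 4.** *Let $e^{-G}$ be a probability density on a box in $\mathbb R^r$, with $G$ convex and continuous. Call $q$ typical if $G(q)\le\min G+4r\ell$. Then $EG\le\min G+2r$, and a sample is typical w.h.p. For typical $q$, compact $S$ and $0<t<1$,*
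$$\Pr[(1-t)S+tq]\ge\Pr[S]-5tr\ell.$$

*Proof:* A change of variables and convexity give, for any $q$ in the box,
$$\Pr[(1-t)S+tq]\ge(1-t)^r\int_Se^{t(G(p)-G(q))}e^{-G(p)}\,dp.$$
For typical $q$, the right side is at least $(1-t)^re^{-4tr\ell}\Pr[S]$, which proves the last claim. Now let $S$ be the whole box, $t=1/2$, and $q$ a minimizer. This gives $Ee^{(G-\min G)/2}\le2^r$. The other claims follow by Jensen's and Markov's inequalities. ■

Let $\bar p=E_\mu p$ and $\bar x_i=x_i(\bar p)$, and let $\bar c_i$ be the class of $\bar x_i$. Define the *regret* of holding $\bar x_i$, and its mean, by
$$B_i(p)=u_i(p)-\big(v_i(\bar x_i)-p\cdot\bar x_i\big)\ge0,\qquad e_i=E_\mu B_i.$$
The total regret is controlled by the number of types, regardless of the number of players.

**Lemma 5.** *Suppose the lists of a set $I$ of players involve $r$ types. Then $\sum_{i\in I}e_i\le2r/\beta$. For $p\sim\mu$, w.h.p. $\sum_{i\in I}B_i(p)=O(r\ell/\beta)$.*

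*Proof:* By (F1), the marginal of $\mu$ on these $r$ coordinates is $e^{-G}$, where $G=\beta\sum_{i\in I}u_i+G_0$ and $G_0$ is convex. Let $g_0$ be a subgradient of $G_0$ at $\bar p$, and put $Y(p)=(g_0-\beta\sum_{i\in I}\bar x_i)\cdot(p-\bar p)$. Then
$$0\le\beta\sum_{i\in I}B_i(p)\le G(p)-\min G-Y(p).$$
Since $EY=0$, Lemma 4 gives the first claim.

The same display gives $E|Y|=2EY_+\le4r$. By the density bound in (F2), the standard deviation of $Y$ is at most $8E|Y|\le32r$. The tail bound in (F2) and Lemma 4 now give the second claim. ■

Let $B_i^*$ be the sum of $B_i$ over the entries of $P_\circ$ and $P'_\circ$, and let $\bar s_i=s_i(\bar c_i)$. Call player $i$ *reduced* if
$$|\tau_i-\bar s_i|\le\rho_i:=4B_i^*+32Qe_i/\eta.$$
Let $f_i^*=f_i$ if $\bar c_i$ is high, and $f_i^*=0$ otherwise.

**Lemma 6.** *W.h.p. the following hold.*

1. *Each $I_j$ contains $O(\Delta^3Q^4\ell^7)$ reduced players, and there are $O(m\Delta^2Q^4\ell^7)$ in all.*
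2. *If $i$ is not reduced, then $\tilde u_i=\bar u_i-f_i^*$ at every $P_t$ and $P'_t$. His lottery $\pi_i$ is the empirical distribution of his demands $x_i(p)$ along the walks.*

*Proof:* 1) Condition on everything except the thresholds $\tau_i$ and the quantities computed from them. Players are then reduced independently, with probabilities at most $2\rho_i/H$. For a set of players involving $r$ types, Lemma 5 bounds the sum of these probabilities w.h.p. by
$$O\big(r\ell^2/\beta+rQ^2\Delta\ell/\beta\big)\cdot O(\beta Q^2\Delta\ell^5)=O(r\Delta^2Q^4\ell^7).$$
Apply (F4), with $r\le\Delta$ for $I_j$ and $r\le m$ for the whole market.

2) Fix $i$. For a class $c$, define its advantage over $\bar x_i$ by
$$Z_c(p)=v_i(c)-\xi_c(p)-\big(v_i(\bar x_i)-p\cdot\bar x_i\big).$$
This function is convex and depends only on the coordinates in $N_i$. It satisfies $Z_c\le B_i$, and $Z_{\bar c_i}\ge0$.

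Use "typical" in the sense of Lemma 4, for the marginal of $\mu$ on $N_i$. Let $\mathrm{dep}(c)$ be the maximum of $-Z_c$ over typical points. Call $c$ *deep* if $\mathrm{dep}(c)>16Qe_i/\eta$. Call $p$ *calm* if
$$Z_c(p)<-\eta\,\mathrm{dep}(c)/2\quad\text{for every deep class }c.$$
These notions do not depend on the sampled blocks or on $\tau_i$.

*Most prices are calm.* The set $S=\{B_i\le8Qe_i\}$ has probability at least $1-1/(8Q)$. Let $c$ be deep, and let $q$ attain its depth. By Lemma 4, the set $(1-\eta)S+\eta q$ has probability at least $1-1/(4Q)$. On this set, convexity gives
$$Z_c\le8Qe_i-\eta\,\mathrm{dep}(c)<-\eta\,\mathrm{dep}(c)/2.$$
A union bound over classes shows that $p\sim\mu$ is calm with probability at least $3/4$. By Hoeffding's inequality, w.h.p. every $P_t$ and $P'_t$ has more than $\ell/2$ calm entries. Also, w.h.p. all entries of $P_\circ$ and $P'_\circ$ are typical. Assume both events.

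*Classes across the threshold are deep.* Suppose $i$ is not reduced, and let $c$ and $\bar c_i$ be on opposite sides of $\tau_i$. Put $\sigma=|s_i(c)-\bar s_i|$. Then $\sigma\ge g_i$ and $\sigma>\rho_i$.

The function $Z_c-Z_{\bar c_i}$ equals $\xi_{\bar c_i}-\xi_c$ up to a constant, so its oscillation on $P^i_\circ$ is at least $\sigma$. On that block, $0\le Z_{\bar c_i}\le B_i^*$ and $Z_c\le B_i^*$. Hence some entry has $Z_c\le2B_i^*-\sigma\le-\sigma/2$. That entry is typical, so $\mathrm{dep}(c)\ge\sigma/2$ and $c$ is deep. At every calm $p$ we obtain
$$Z_c(p)<-\eta g_i/4=-\ell f_i.$$

*Consequences.* Suppose a tuple uses such a class at a calm entry. Replacing that bundle by $\bar x_i$ raises the first term of (3) by more than $f_i$. So neither an optimal tuple nor the tuple of demands does this. Both tuples therefore have a strict majority on the side of $\bar c_i$, and both pay $f_i^*$.

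It follows that $\tilde u_i=\bar u_i-f_i^*$ and that the optimal tuple consists of demands, which are almost surely unique. Finally, $w_{i,1}$ takes the same value at all $P_t$ and $P'_t$. Each call used to build $\pi_i$ therefore returns its first block. ■

Let $\Lambda=\min_{p\in\Omega}\sum_iu_i(p)$ for the taxed market. We now show that the surcharges pay for the rebates.

**Lemma 7.** *W.h.p., $\sum_i\hat U_i\le\Lambda+L_0$.*

*Proof:* Put $A_i=(\bar u_i(P'_1)-\bar u_i(P_1))_+\le2d$, and let $\omega_i$ be the uniform variable of the call in (4). If $i$ is not reduced, Lemma 6 gives $w_{i,\lambda}(P'_1)-w_{i,\lambda}(P_1)\le bA_i$ for all $\lambda$. Hence every player satisfies
$$\hat U_i\le\bar u_i(P_1)-f_i^*+A_i\mathbf 1[\omega_i<2bA_i]+4d\,\mathbf 1[i\text{ is reduced}].\tag{7}$$
The third term is the rebate.

*Rebates.* Let $\sigma_i$ be the standard deviation of $p\cdot\bar x_i$ under $\mu$. By (F2), the following hold w.h.p. for all $i$:

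- $|(p-\bar p)\cdot\bar x_i|\le\ell\sigma_i/2$ at every entry of $P_1$ and $P'_1$.
- $p\cdot\bar x_i$ has oscillation at least $\sigma_i/4$ on both $P_\circ$ and $P'_\circ$. Indeed, if $\sigma_i>0$, each later entry is within $\sigma_i/4$ of the first with probability at most $1/2$.

Since $p\cdot\bar x_i=\xi_{\bar c_i}(p)+Z_{\bar c_i}(p)$, the second property gives $\sigma_i\le4(\bar s_i+B_i^*)$. The first then gives
$$A_i\le4\ell\bar s_i+E_i,\qquad E_i:=4\ell B_i^*+\frac1\ell\sum_{p\in P'_1}B_i(p).$$
So either $A_i\le8\ell\bar s_i$ or $A_i\le2E_i$. In both cases $A_i^2\le64\ell^2\bar s_i^2+4dE_i$. By Lemma 5, $\sum_iE_i=O(m\ell^3/\beta)$ w.h.p. Applying (F4) to the $\omega_i$, the rebates total at most
$$4b\sum_iA_i^2+2d\ell\le256\beta\ell^3\sum_i\bar s_i^2+O(md\ell^4).\tag{8}$$

*Surcharges.* The spreads of player $i$ cut $[0,\bar s_i]$ into at most $Q$ intervals. The threshold $\tau_i$ falls in one of length $g$ with probability $g/H$, and then $f_i^*=\eta g/(4\ell)$. By Cauchy–Schwarz,
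$$E_{\tau_i}f_i^*\ge\frac{\eta\bar s_i^2}{4\ell HQ}=512\beta\ell^3\bar s_i^2.$$
By (F4), w.h.p. $\sum_if_i^*\ge256\beta\ell^3\sum_i\bar s_i^2-2d\ell$. This cancels the main term of (8).

*Remaining terms.* By Lemma 4 applied to $\mu$, w.h.p. every entry of $P_1$ satisfies
$$\sum_iu_i(p)\le D(p)+2mR\le\min D+4m\ell/\beta+2mR\le\Lambda+3mR.$$
By Lemma 6, the last term of (7) totals $O(mR)$. Summing (7) proves the lemma. ■

**Lemma 8.** *W.h.p., $\hat x$ is feasible and $\sum_iv_i(\hat x_i)\ge\Lambda-L_0$.*

*Proof:* Fix a type $j$. If no requestor's lottery contains it, its constraint holds. Otherwise some walk has $p_{t,j}\le1$, because selected bundles have nonnegative surplus. By Lemma 3, the average of $z_j$ over all $2\ell$ walks is then at most $-R/(8\ell)$. Lemmas 6 and 2 give
$$\sum_i\hat x_{i,j}\le-\frac R{8\ell}+O(d\Delta^3Q^4\ell^7)+O(d\ell^5/\epsilon)\le0.$$

Next, $\sum_iv_i(x_i(p))=\sum_iu_i(p)+p\cdot z(p)$. By Lemma 3, its average over the walks is at least $\Lambda-3mR$. Each reduced player changes this total by at most $4d$, and rounding changes it by $O(d\ell^5/\epsilon)$. The total loss is $O(mR)$. ■

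**Theorem 4.** *W.h.p., the outcome is feasible and budget-balanced, and its gains from trade are at least $OPT-L$. In revenue mode, the last bound is replaced by revenue at least $OPT/(4J)-L$.*

*Proof:* Let $\Lambda^0=\min_\Omega\sum_iu_i^0$, where the sum is over all $n$ players. By (1), $OPT\le\Lambda^0$. Evaluating at $p=0$ gives $\Lambda^0\le n$.

We need a uniform version of (F4). Let $Y_i:\Omega\to[0,2d]$ be independent random functions that are $2d$-Lipschitz in the maximum norm. Apply (F4) with $t=2m\ell$ on a grid of spacing $1/n$. This shows that w.h.p., for all $p$,
$$\tfrac12E\sum_iY_i(p)-O(md\ell)\le\sum_iY_i(p)\le2E\sum_iY_i(p)+O(md\ell).\tag{9}$$
We apply (9) to all candidate values of $\theta$ at once, so it also holds for the selected value.

*Screening.* By (9), the noisy statistic at level $\theta$ lies in $[\theta\Lambda^0/2-L_0,\;2\theta\Lambda^0+L_0]$ w.h.p. If all tests fail, then $\Lambda^0\le32L_1$, and the empty outcome meets every claim. Otherwise the selected $\theta$ satisfies
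$$L_1/4\le\theta\Lambda^0\le8L_1.\tag{10}$$
The upper bound holds because either the previous test failed or $\theta=2^{-J}$. Feasibility follows from Lemma 8.

*Gains from trade.* Outside revenue mode, only players in $S_{2\theta}$ are dismissed or taxed. So (9) gives $\Lambda\ge(1-4\theta)\Lambda^0-L_0$. By Lemma 8 and (10), the gains are at least $\Lambda-L_0\ge\Lambda^0-33L_1$.

*Revenue.* Let $X=\sum_i\phi_i\mathbf 1[\hat x_i\ne0]$ be the tax collected, and let $p^*$ attain $\Lambda$. Apply Lemma 8, and apply (1) with doubled taxes. With sums over the remaining players,
$$\sum_iv_i^0(\hat x_i)-X\ge\sum_i\big(u_i^0(p^*)-\phi_i\big)_+-L_0,$$
$$\sum_iv_i^0(\hat x_i)-2X\le\sum_i\big(u_i^0(p^*)-2\phi_i\big)_+.$$
Hence $X\ge\sum_iY_i(p^*)-L_0$, where $Y_i=(u_i^0-\phi_i)_+-(u_i^0-2\phi_i)_+$ for taxed players and $Y_i=0$ for all others.

For fixed $\theta$, each player is taxed with probability $\theta'$, which is $1-\theta$ in revenue mode and $\theta$ otherwise. The dyadic levels telescope, so
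$$EY_i(p)=\frac{\theta'}J\big(u_i^0(p)-2d\,2^{-J}\big)_+.$$
These expectations total at least $\theta'(\Lambda^0-1)/J$ at every $p$. By (9), $X\ge\theta'\Lambda^0/(2J)-3L_0$. Lemmas 7 and 8 now give
$$\sum_ia_i=X+\sum_iv_i(\hat x_i)-\sum_i\hat U_i\ge\frac{\theta'\Lambda^0}{2J}-5L_0.$$
This is nonnegative by (10), since $\theta'\ge\theta$. In revenue mode $\theta'\ge1/2$, which gives the revenue bound. ■

The *guarded variant* makes three changes. Tilt rejects after $\ell$ iterations. Each price is sampled to within total variation distance $e^{-\ell}$. If the outcome is infeasible or has a deficit, all trades and charges are canceled.

**Theorem 5.** *The guarded variant has the properties stated in Theorem 1.*

*Proof:* It is always feasible, budget-balanced and individually rational by construction. By Theorem 4, on every profile its output law is within negligible total variation distance of that of JPTR. The privacy and performance bounds therefore carry over. Utilities under any report are $O(d)$ in absolute value, so it is $\delta$-truthful.

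Each screening statistic is the value of a linear program. There are polynomially many draws from explicit log-concave densities on a box, and each takes polynomial time [31]. To solve (3), find the best low and the best high bundle at each entry, sort the entries by the difference in surplus, and try each number of high entries. Rounding uses only linear algebra. ■

## VI. Evaluation

We evaluate JPTR against worst-case lower bounds. We report no experiments, and we have not optimized the constants or logarithmic powers. All instances below have $d=\Delta=1$ and $Q=2$.

### A. Platform Revenue

**Theorem 6.** *Consider one type, $N\ge4$ requestors and $N$ workers. Suppose an individually rational, $(1/N)$-truthful mechanism has expected revenue at least $\alpha\,OPT-\sqrt N$ on every profile. Then $\alpha=O(1/\log N)$.*

*Proof:* This is the standard equal-revenue argument. Let $s=\lfloor\frac12\log_2N\rfloor$, and let all costs be $0$, so that workers are never charged a positive amount. Draw requestor values independently from $\{1,1/2,\dots,2^{-s}\}$ with $\Pr[v\ge2^{-k}]=2^{k-s}$. Then $E[OPT]=N2^{-s}(1+s/2)$.

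Let $q_k$ and $U_k$ be a requestor's winning probability and expected utility at value $2^{-k}$. Approximate truthfulness gives $U_k\ge U_{k+1}+2^{-k-1}q_{k+1}-1/N$, and $U_s\ge0$. His expected charge is therefore at most
$$\sum_k2^{-k}q_k\big(\Pr[v=2^{-k}]-\Pr[v>2^{-k}]\big)+\frac sN\le2\cdot2^{-s},$$
since only the term $k=0$ can be nonzero. As $\sqrt N\le N2^{-s}$, we get $\alpha\le3/(1+s/2)$. ■

### B. Privacy Protection

**Theorem 7.** *Let $\epsilon\le1$, $\delta\le\epsilon/6$ and $n\ge2m/\epsilon$. There is a market in which every always-feasible, $(\epsilon,\delta)$-jointly private mechanism has expected loss at least $m/(16e\epsilon)$ on some profile.*

*Proof:* Let $k=\lfloor1/\epsilon\rfloor$. Give each type $k$ requestors of value $1/2$ and $k$ workers with a common cost. Choose these costs independently and uniformly from $\{0,1\}$. Any further players are requestors of value $0$.

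Fix one type and the costs of the other types. Let $q_c$ be the expected number of its $k$ requestors who are served when its cost is $c$. The loss on this type is at least $(k-q_0)/2$ when $c=0$, and at least $q_1/2$ when $c=1$.

Changing the $k$ workers one at a time gives $q_0\le eq_1+ek^2\delta\le eq_1+k/2$. Hence $(k-q_0)+q_1\ge k/(2e)$. The average loss per type is at least $k/(8e)\ge1/(16e\epsilon)$. ■

The guarded variant has expected loss at most $L+1$. For bounded $d,\Delta,Q$, this is $\tilde O(m/\epsilon)$ and matches Theorem 7. In that regime, the incentive and budget requirements cost only logarithmic factors beyond privacy itself.

### C. Budget Balance

Say that a mechanism *has a potential* if its vector of allocation probabilities is a subgradient of one convex function $\Psi$ of all reports. This holds whenever it maximizes expected welfare plus a report-independent regularizer over a fixed set of lotteries. Examples are the Vickrey–Clarke–Groves mechanism and the exponential mechanism of [6].

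**Theorem 8.** *Consider one type, $N$ requestors and $N$ workers. Let a mechanism have a potential and be truthful in expectation and individually rational. Suppose that on every profile its expected loss, expected deficit and expected excess demand are each at most $L$. Then $L=\Omega(\sqrt N/\log N)$ as $N\to\infty$.*

*Proof:* Call a player *active* if he is a requestor of value $1$ or a worker of cost $0$. Call him *inactive* if he is a requestor of value $0$ or a worker of cost $1$. Write $\Psi(S)$ for the potential when the players in $S$ are active and the rest are inactive. Let $\Psi_k$ be its average over sets of size $k$.

By the envelope formula and individual rationality, a player $i\in S$ has expected utility at least $\Psi(S)-\Psi(S\setminus\{i\})$. Suppose $S$ contains $r$ requestors and $s$ workers. The expected gains are at most $\min\{r,s\}+L$, so the players' utilities total at most $\min\{r,s\}+2L$. Averaging over $S$ gives
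$$k(\Psi_k-\Psi_{k-1})\le\frac k2-\frac12E|r-s|+2L.$$
For $k\le N$, the hypergeometric distribution has $E|r-s|=\Omega(\sqrt k)$. Dividing by $k$ and summing,
$$\Psi_{2N}-\Psi_0\le N-\Omega(\sqrt N)+O(L\log N).$$

Now give every requestor value $(1+t)/2$ and every worker cost $(1-t)/2$, for $t\in[-1,1]$. Let $q$ and $q'$ be the expected numbers of requestors served and workers hired. For almost every $t$, we have $d\Psi/dt=(q+q')/2\ge0$. For $t>0$, the bound on the loss reads
$$t\,\frac{q+q'}2+\frac{q-q'}2\ge tN-L.$$
Since $q-q'\le L$, it follows that $d\Psi/dt\ge N-2L/t$. Integrating over $[1/N,1]$ gives $\Psi_{2N}-\Psi_0\ge N-1-2L\ln N$. Comparing the two bounds proves the theorem. ■

## VII. Conclusion

For two-sided markets with bounded values and bundles, JPTR combines joint privacy, truthfulness in expectation and individual rationality with high-probability feasibility and budget balance. Its loss is polynomial in the task structure and polylogarithmic in the number of players, and it is nearly optimal when the local structure is bounded. Three questions remain open: whether the term $\Delta^3Q^4$ can be removed, whether exact truthfulness can be combined with certain feasibility and budget balance, and whether truthfulness can hold for every outcome of the coins.
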